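# An inexact gap function method beyond strict ∇-monotonicity and bounded feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Lorenzo, Passacantando and Sciandrone proved that the cluster points of their inexact gap function method solve an equilibrium problem when the feasible set is bounded and the bifunction is smooth and strictly ∇-monotone. We show that the same iteration, with a fixed regularization parameter and suitable tolerances, solves a larger class of problems. For smooth ∇-monotone bifunctions and bounded iterates, strictness can be replaced by the absence of bounded orbits on which the gap function is a positive constant. We then consider solvable Lipschitz problems that satisfy a concavity-type condition up to a quadratic term, such as monotone Lipschitz variational inequalities and monotone quadratic games. On any closed convex set, the averaged iterates converge to a solution at an explicit rate. The iterates themselves converge to a solution in every admissible run if and only if the problem is not a pure rotation on any two-dimensional disc. For affine problems on polyhedra without such a disc, suitable tolerances give a gap of order $1/k^2$.

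**Keywords:** Equilibrium problem, gap function, inexact method, nonmonotone line search, unbounded feasible set.

**AMS Subject classification:** 90C33, 90C30.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. The associated *equilibrium problem* is

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C. \tag{EP}$$

Variational inequalities, saddle point problems and Nash games can all be written in this form [5].

Descent methods solve (EP) by minimizing a regularized gap function [11, 14]. Di Lorenzo, Passacantando and Sciandrone [9] designed a version that evaluates this function with an error $\varepsilon_k$ and lets the line search increase it by $\delta_k>\varepsilon_k$. Their main result [9, Theorem 3.1] is that all cluster points solve (EP) if $C$ is bounded, $f$ is continuously differentiable and strictly ∇-monotone, and $\sum\delta_k<\infty$. The recent nonmonotone gap function method of [1] is analysed under strong monotonicity.

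Without strictness, even the exact search direction may fail to be a descent direction. The usual remedies change the function being minimized, by decreasing the regularization parameter [4, 18] or by adding a Tikhonov term [13]. Other methods use prescribed vanishing stepsizes. These give ergodic convergence for monotone problems [6], convergence for paramonotone ones [2, 16], and convergence of the Frank–Wolfe gap on compact sets [12].

In this paper we leave the iteration of [9] unchanged. The tolerance $\delta_k$ was introduced to absorb errors, but under a Lipschitz condition it also forces stepsizes of order at least $\sqrt{\delta_k}$. If $\sum\sqrt{\delta_k}=\infty$, which is compatible with $\sum\delta_k<\infty$, the method therefore crosses regions where a monotone line search would stop. This leads to the following results.

- For smooth ∇-monotone $f$ and bounded iterates, the absence of *neutral orbits* can replace strictness if the tolerances decrease slowly enough. In the strict case, any vanishing tolerances suffice (Theorem 3.1). Under Lipschitz and coercivity conditions, summable tolerances and a large Euclidean regularization keep the iterates bounded (Theorem 3.2).
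- For solvable Lipschitz problems with a concavity-type structure, and for the tolerances (13), differentiability, strictness and boundedness can all be dropped. The averaged iterates converge to a solution (Theorem 4.1). A necessary and sufficient condition for convergence of the iterates in every run is the absence of *rotation discs* (Theorem 4.2).
- For affine problems on polyhedra in this class, with no rotation disc and regularly decreasing tolerances, the gap is $O(\delta_k)$ (Theorem 4.3).

We are not aware of earlier results of this kind for a line search along the standard direction of a fixed gap function. They concern this method, and we do not claim a better worst-case complexity than that of extragradient methods.

Several ideas come from elsewhere. Comparing the iterates with a differential equation is standard [3]. The sum of a gap function and a squared distance serves as a Lyapunov function in [17]. Our averaging argument follows [6], and our analysis of neutral orbits adapts the description of limit sets of contraction semigroups in [8]. Related convergence conditions for continuous-time best responses in monotone games appear in [7].

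Section 2 recalls the gap function and the algorithm. Section 3 treats ∇-monotone bifunctions, and section 4 treats the concavity-type class. Section 5 gives counterexamples which delimit the results.

We always assume that $f$ is continuous and that, for each $x\in C$, the function $f(x,\cdot)$ is convex and $f(x,x)=0$. The solution set of (EP) is denoted by $S$.

## 2 Preliminary background

**Definition 2.1** ([4]). *A continuously differentiable bifunction $f$ is ∇-monotone on $C$ if*
$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0,\qquad\forall\,x,y\in C.$$
*It is strictly ∇-monotone if the inequality is strict for $x\ne y$.*

As in [9], let $h$ be continuously differentiable, ∇-monotone and nonnegative on $C\times C$, with $h(x,x)=0$ and $\nabla_yh(x,x)=0$ on $C$. Let $h(x,\cdot)$ be strongly convex, uniformly in $x\in C$. Fix $\alpha>0$ and set
$$g=f+\alpha h,\qquad \varphi(x)=-\min_{y\in C}g(x,y).$$
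Denote the minimizer by $y(x)$ and put $d(x)=y(x)-x$. The maps $\varphi$ and $d$ are continuous on $C$, and each vanishes exactly on $S$. If $\mu$ is the modulus of strong convexity of $g(x,\cdot)$, then
$$g(x,u)\ge-\varphi(x)+\tfrac\mu2\|u-y(x)\|^2,\qquad\forall\,x,u\in C. \tag{1}$$
A point $w\in C$ is an *$\varepsilon$-solution at $x$* if $-g(x,w)\ge\varphi(x)-\varepsilon$. We write $\varphi^\varepsilon(x)$ for the value $-g(x,w)$ of such a point. Inequality (1) gives
$$\|d(x)\|^2\le2\varphi(x)/\mu,\qquad\|w-y(x)\|^2\le2\varepsilon/\mu. \tag{2}$$

If $f$ is continuously differentiable, so is $\varphi$, with $\nabla\varphi(x)=-\nabla_xg(x,y(x))$ [14]. The quantity $N(x)=-\langle\nabla_yg(x,y(x)),d(x)\rangle$ is nonnegative by the optimality of $y(x)$, and
$$\langle\nabla\varphi(x),d(x)\rangle=-\langle\nabla_xg(x,y(x))+\nabla_yg(x,y(x)),d(x)\rangle-N(x). \tag{3}$$
Thus ∇-monotonicity makes (3) nonpositive, and strict ∇-monotonicity makes it negative outside $S$.

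**Definition 2.2.** *A neutral orbit is a bounded solution $z:\mathbb R\to C$ of $\dot z=d(z)$ on which $\varphi$ is a positive constant.*

By (3), a strictly ∇-monotone problem has no neutral orbit. The same is true of a ∇-monotone problem whose strictness fails only for $x$ in a set containing no nonconstant curve.

We will use the following consequence of the Arzelà–Ascoli theorem. If $z:[0,\infty)\to C$ is a bounded solution of $\dot z=d(z)$ and $\varphi(z(s))$ has a positive limit, then some translates $z(\cdot+s_m)$, with $s_m\to\infty$, converge locally uniformly to a neutral orbit.

We state the method of [9] with vanishing tolerances, and will say when summability is needed.

**Inexact Algorithm (IA)**

0. Fix $\beta,\gamma\in(0,1)$, tolerances $0<\varepsilon_k<\delta_k$ with $\delta_k\to0$, and $x^0\in C$. Put $k=0$.
1. Find an $\varepsilon_k$-solution $y^k$ at $x^k$ and put $d^k=y^k-x^k$. Let $t_k$ be the first $t\in\{1,\gamma,\gamma^2,\dots\}$ for which
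$$\varphi^{\varepsilon_k}(x^k+td^k)\le\varphi^{\varepsilon_k}(x^k)-\beta t^2\|d^k\|^2+\delta_k.$$
2. Put $x^{k+1}=x^k+t_kd^k$, increase $k$ and return to Step 1.

## 3 Convergence for ∇-monotone bifunctions

The first lemma collects estimates from [9]. Among the lemmas of this section, only Lemma 3.4 needs $f$ to be differentiable.

**Lemma 3.1.** *The line search terminates, and*
$$\varphi(x^{k+1})\le\varphi(x^k)-\beta\|x^{k+1}-x^k\|^2+2\delta_k. \tag{4}$$
*Every rejected stepsize $t$ satisfies*
$$\varphi(x^k+td^k)-\varphi(x^k)+\beta t^2\|d^k\|^2>\delta_k-\varepsilon_k. \tag{5}$$
*If $\sum\delta_k<\infty$, then $\{\varphi(x^k)\}$ converges and $\sum\|x^{k+1}-x^k\|^2<\infty$.*

*Proof.* Both inequalities follow from $\varphi-\varepsilon_k\le\varphi^{\varepsilon_k}\le\varphi$. By continuity, (5) fails for small $t$. The last assertion follows from (4) and $\varphi\ge0$. □

Put $r(t,v,\varepsilon)=t^2\|v\|^2+t\|v\|\sqrt\varepsilon+t\varepsilon$. We call $E:C\to[0,\infty)$ a *descent margin* if, for some constant $M$,
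$$\varphi(x+tv)\le\varphi(x)-tE(x)+M\,r(t,v,\varepsilon) \tag{6}$$
whenever $x\in C$, $t\in[0,1]$ and $x+v$ is an $\varepsilon$-solution at $x$. We will use the tolerance condition
$$\sup_k\varepsilon_k/\delta_k<1,\qquad\sum_k\sqrt{\delta_k}=\infty. \tag{7}$$

**Lemma 3.2.** *Let $E$ be a descent margin. Then*
$$t_kE(x^k)\le\varphi(x^k)-\varphi(x^{k+1})+2M\big(\|x^{k+1}-x^k\|^2+\varepsilon_k\big). \tag{8}$$
*In particular, $\sum t_kE(x^k)<\infty$ if $\sum\delta_k<\infty$. If (7) holds, there is $c_0>0$ such that*
$$t_k\Big(\sqrt{\varphi(x^k)}+\sqrt{\delta_k}\Big)\ge c_0\sqrt{\delta_k}, \tag{9}$$
*and hence $\sum t_k=\infty$ whenever $\{\varphi(x^k)\}$ is bounded.*

*Proof.* Inequality (8) follows from (6) and Young's inequality. Inequality (9) is trivial if $t_k=1$. Otherwise $t=t_k/\gamma$ was rejected. With $s=t(\|d^k\|+\sqrt{\delta_k})/\sqrt{\delta_k}$, inequalities (5) and (6) give
$$1-\varepsilon_k/\delta_k<(M+1)(s^2+s).$$
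So $s$ is bounded away from zero. Since $\|d^k\|\le\sqrt{2/\mu}\,(\sqrt{\varphi(x^k)}+\sqrt{\delta_k})$ by (2), we obtain (9). □

**Lemma 3.3.** *Suppose that*
$$|g(x,y)-g(x',y)-g(x,y')+g(x',y')|\le L\|x-x'\|\,\|y-y'\|,\qquad\forall\,x,x',y,y'\in C. \tag{10}$$
*Then there is $M'$ such that, for all $x\in C$, $t\in[0,1]$ and $\varepsilon$-solutions $w=x+v$ at $x$,*
$$\varphi(x+tv)-\varphi(x)\le g(x,w)-g(x+tv,w)+M'r(t,v,\varepsilon).$$

*Proof.* Let $u=y(x+tv)$ and $s=\|u-y(x)\|$. By (10), (1) and (2),
$$\begin{aligned}\varphi(x+tv)&\le-g(x,u)+g(x,w)-g(x+tv,w)+Lt\|v\|\,\|u-w\|\\&\le\varphi(x)+g(x,w)-g(x+tv,w)-\tfrac\mu2s^2+Lt\|v\|\big(s+\sqrt{2\varepsilon/\mu}\big).\end{aligned}$$
Maximizing the right-hand side over $s$ proves the claim. □

**Lemma 3.4.** *If $f$ is ∇-monotone and $\nabla_yg$ is Lipschitz on $C\times C$, then $N$ is a descent margin.*

*Proof.* Condition (10) holds with the Lipschitz constant $L$ of $\nabla_yg$. Let $w=x+v$ be an $\varepsilon$-solution at $x$, and put $p=\nabla_yg(x,y(x))$. Since $w-(x+sv)=(1-s)v$, the ∇-monotonicity of $g$ yields
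$$\begin{aligned}g(x,w)-g(x+tv,w)&\le\int_0^t\langle\nabla_yg(x+sv,w),v\rangle\,ds\\&\le t\langle p,v\rangle+Lt\|v\|\big(t\|v\|+\sqrt{2\varepsilon/\mu}\big).\end{aligned}$$
By convexity, $\langle p,v\rangle=-N(x)+\langle p,w-y(x)\rangle\le-N(x)+\varepsilon$. Now apply Lemma 3.3. □

The *polygon* of a run is the continuous curve $x(s)$ that moves from $x^k$ to $x^{k+1}$ with velocity $d^k$, during an interval of length $t_k$.

**Lemma 3.5.** *Let $\{x^k\}$ be bounded and $\ell>0$. Suppose there are indices $i_m<j_m$ with*
$$i_m\to\infty,\qquad\sum_{k=i_m}^{j_m-1}t_k\to\infty,\qquad\max_{i_m\le k\le j_m}|\varphi(x^k)-\ell|\to0.$$
*Then a neutral orbit exists.*

*Proof.* By (4), $\|x^{k+1}-x^k\|\to0$ uniformly for $i_m\le k<j_m$. By (2) and uniform continuity on bounded sets, $\dot x(s)-d(x(s))\to0$ and $\varphi(x(s))\to\ell$ uniformly on the corresponding pieces of the polygon. Shift time so that each piece is centred at $s=0$. The pieces are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly on $\mathbb R$. Passing to the limit in the integral form of the equation shows that the limit is a neutral orbit. □

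**Theorem 3.1.** *Let $f$ be continuously differentiable and ∇-monotone on $C$, with no neutral orbit. Suppose that the sequence $\{x^k\}$ produced by IA is bounded and that one of the following holds:*

*(a) $f$ is strictly ∇-monotone;*

*(b) $\sum(\delta_k-\varepsilon_k)=\infty$;*

*(c) $\nabla_yg$ is Lipschitz on $C\times C$ and (7) holds.*

*Then $\varphi(x^k)\to0$, and every cluster point of $\{x^k\}$ solves (EP).*

*Proof.* The directions $d^k$ are bounded by (2). Suppose first that $\sum t_k<\infty$. Lemma 3.2 excludes this in case (c). It is also impossible in case (b): the function $\varphi$ is Lipschitz on bounded subsets of $C$, so (5) gives $\delta_k-\varepsilon_k=O(t_k)$. In case (a), the iterates converge to some $x^*$, and $t=t_k/\gamma$ is rejected for large $k$. Dividing (5) by $t$ and passing to the limit gives $\langle\nabla\varphi(x^*),d(x^*)\rangle\ge0$. Hence $x^*\in S$ by (3).

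Suppose now that $\sum t_k=\infty$. There are numbers $\eta_k\ge0$ with $\eta_k\to0$ and
$$\varphi(x^{k+1})-\varphi(x^k)\le\eta_kt_k. \tag{11}$$
Indeed, if $t_k\ge\sqrt{\delta_k}$, then (4) bounds the left side by $2\sqrt{\delta_k}\,t_k$. Along the remaining indices $t_k\to0$. For these, the mean value theorem and (2) show that the left side equals $t_k(\langle\nabla\varphi(x^k),d(x^k)\rangle+o(1))$, and (3) applies.

Assume that $\ell=\limsup\varphi(x^k)>0$. For each $m$, choose $m\le i_m<j_m$ such that
$$\varphi(x^{j_m})\ge\ell-1/m,\qquad m\le\sum_{k=i_m}^{j_m-1}t_k\le m+1,$$
and such that $\eta_k\le1/m^2$ and $\varphi(x^k)\le\ell+1/m$ for all $k\ge i_m$. Summing (11) gives $\varphi(x^k)\ge\ell-3/m$ for $i_m\le k\le j_m$. Lemma 3.5 then produces a neutral orbit, a contradiction. □

Case (a) contains [9, Theorem 3.1] and removes its summability requirement. Case (c) applies to tolerances that are admissible in [9], such as $\delta_k=2\varepsilon_k=(k+1)^{-2}$.

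### 3.1 On unbounded feasible sets

The next result gives the boundedness needed in Theorem 3.1 without assuming that $\varphi$ has bounded level sets.

**Theorem 3.2.** *Let $h(x,y)=\frac12\|y-x\|^2$. Let $f$ be ∇-monotone, with $\nabla_yf$ Lipschitz on $C\times C$, and put $F(x)=\nabla_yf(x,x)$. Suppose there are $u\in C$ and $R>0$ such that $\langle F(x),x-u\rangle>0$ for all $x\in C$ with $\|x-u\|=R$. Then, for each $x^0$ and each summable sequence $\{\delta_k\}$, there is $\alpha_0$ such that IA produces a bounded sequence whenever $\alpha\ge\alpha_0$.*

*Proof.* Let $x\in C$, $v=x-u$ and $\tau\in(0,1)$. By ∇-monotonicity, $s\mapsto f(u+sv,u+(s+\tau)v)$ is nondecreasing on $[0,1-\tau]$. Dividing by $\tau$ and letting $\tau\to0$ shows that $s\mapsto\langle F(u+sv),v\rangle$ is nondecreasing on $[0,1]$. By compactness of the sphere, there is therefore $\eta>0$ with
$$\langle F(x),x-u\rangle\ge\eta\|x-u\|\qquad\text{if } x\in C,\ \|x-u\|\ge R.$$
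The optimality of $y(x)$ gives $\langle\nabla_yg(x,y(x)),x-u\rangle\le N(x)$. If $L$ is the Lipschitz constant of $\nabla_yf$, it follows for such $x$ that
$$\alpha\langle d(x),x-u\rangle\le N(x)-\big(\eta-L\|d(x)\|\big)\|x-u\|.$$

By (2) and (4), $\|d(x^k)\|^2\le2(\varphi(x^0)+2\sum\delta_j)/\alpha$, and $\varphi(x^0)$ is nonincreasing in $\alpha$. So for large $\alpha$ we have $L\|d(x^k)\|\le\eta/2$ for all $k$. Moreover, $\alpha\|d^k-d(x^k)\|\le\eta/2$ for large $k$. For these $k$, if $\|x^k-u\|\ge R$, then
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2+2t_kN(x^k)/\alpha+\|x^{k+1}-x^k\|^2.$$
The last two terms are summable by Lemmas 3.1, 3.2 and 3.4. Since the steps that start inside the ball have bounded length, the sequence is bounded. □

The condition on $F$ holds, for instance, if $F$ is strictly monotone and $u\in S$. Example 5.3 shows that the restriction on $\alpha$ cannot be removed.

## 4 Convergence under a concavity-type condition

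In this section $f$ need not be differentiable, $C$ need not be bounded and $\alpha$ need not be large.

**Assumption A.** *The Lipschitz condition (10) holds, and*
$$g(x,y)=b(x,y)+\tfrac12(y-x)^TH(y-x),$$
*where $H$ is symmetric positive definite, $b(x,\cdot)$ is convex on $\mathbb R^n$ for each $x\in C$, and*
$$b(x+t(y-x),y)\ge(1-t)\,b(x,y),\qquad\forall\,x,y\in C,\ t\in[0,1]. \tag{12}$$

For differentiable $b$, (12) is the concavity-type condition $b(x,y)+\langle\nabla_xb(x,y),y-x\rangle\ge0$ of [4]. With $h=\frac12\|y-x\|^2$ and any $\alpha>0$, Assumption A covers the following problems.

- Mixed variational inequalities, where $f=b=F(x)^T(y-x)+\psi(y)-\psi(x)$, the map $F$ is monotone and Lipschitz, and $\psi$ is convex.
- Bifunctions that are concave in $x$ and satisfy (10), including those of convex–concave saddle point problems with Lipschitz gradient.
- The quadratic Nash games of [9] with a positive *semidefinite* game matrix $A$. Here $b(x,y)=(Ax+q)^T(y-x)$ and $H=D+\alpha I$, where $D$ is the block diagonal part of $A$.

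For the rest of the section, the inner product and norm are those induced by $H$. We can then take $\mu=1$, and the estimates of section 3 change only by constant factors. We fix $L\ge1$ such that $b$ satisfies (10). We also assume
$$\sup_k\varepsilon_k/\delta_k<1,\qquad\sum\delta_k<\infty,\qquad\sum\sqrt{\delta_k}=\infty,\qquad\sum\sqrt{\varepsilon_k}<\infty. \tag{13}$$
One may take $\delta_k=(k+1)^{-p}$ with $1<p\le2$, and $\varepsilon_k=\frac12(k+1)^{-3}$.

Put $E(x)=\varphi(x)-\frac12\|d(x)\|^2\ge0$. The optimality condition for $y(x)$ reads
$$b(x,u)\ge b(x,y(x))+\langle d(x),y(x)-u\rangle=\langle d(x),x-u\rangle-E(x),\qquad\forall\,u\in C. \tag{14}$$
For $x\in C$, define
$$T(x)=\{p:\ b(x,u)\ge\langle p,u-x\rangle\ \ \forall\,u\in C\}.$$
This set contains the subgradients of $b(x,\cdot)$ at $x$, so it is nonempty. Moreover, $x\in S$ if and only if $0\in T(x)$.

**Lemma 4.1.** *The function $E$ is a descent margin.*

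*Proof.* Let $w=x+v$ be an $\varepsilon$-solution at $x$. By (12),
$$g(x+tv,w)\ge(1-t)b(x,w)+\tfrac12(1-t)^2\|v\|^2.$$
By (2), $\frac12\|v\|^2\le\frac12\|d(x)\|^2+\|v\|\sqrt{2\varepsilon}$. Therefore
$$g(x,w)-g(x+tv,w)\le t\big(g(x,w)+\tfrac12\|v\|^2\big)\le t\big(-E(x)+\varepsilon+\|v\|\sqrt{2\varepsilon}\big),$$
and Lemma 3.3 applies. □

**Lemma 4.2.** *A vector $p$ belongs to $T(x)$ if and only if $b(u,x)\le\langle p,x-u\rangle$ for all $u\in C$. In particular,*
$$\langle p,x'-x\rangle\le b(x,x')\le\langle p',x'-x\rangle,\qquad\forall\,p\in T(x),\ p'\in T(x'). \tag{15}$$

*Proof.* Let $u_s=x+s(u-x)$ with $s\in(0,1]$. Condition (10) gives $|b(x,u_s)+b(u_s,x)|\le Ls^2\|u-x\|^2$. If $p\in T(x)$, then (12) yields
$$s\,b(u,x)\le b(u_s,x)\le s\langle p,x-u\rangle+O(s^2).$$
Conversely, the stated inequality and the convexity of $b(x,\cdot)$ yield
$$s\,b(x,u)\ge b(x,u_s)\ge s\langle p,u-x\rangle-O(s^2).$$
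In both cases, divide by $s$ and let $s\to0$. □

**Theorem 4.1.** *Suppose that Assumption A and (13) hold. The sequence $\{x^k\}$ is bounded if and only if (EP) has a solution. In that case the averages*
$$\bar x^k=\frac{\sum_{j=0}^kt_jx^j}{\sum_{j=0}^kt_j}$$
*converge to a solution, and $\|d(\bar x^k)\|^2=O\big(1/\sum_{j=0}^k\sqrt{\delta_j}\big)$.*

*Proof.* The numbers $\sigma_k=t_kE(x^k)+\frac12\|x^{k+1}-x^k\|^2$ are summable by Lemmas 3.1, 3.2 and 4.1. For $u\in C$, (14) and (2) give
$$\tfrac12\|x^{k+1}-u\|^2\le\tfrac12\|x^k-u\|^2+t_kb(x^k,u)+t_k\sqrt{2\varepsilon_k}\,\|x^k-u\|+\sigma_k. \tag{16}$$
If $u\in S$, then $b(x^k,u)\le0$ by Lemma 4.2. Since $\sum\sqrt{\varepsilon_k}<\infty$, it follows that $\|x^k-u\|$ converges for every $u\in S$. Thus solvability implies boundedness.

Now assume only that $\{x^k\}$ is bounded. Fix $k$, and write $x=\bar x^k$, $d=d(x)$, $y=y(x)$, $s=1/(2L)$ and $u=x+sd$. Choose $p\in T(u)$. By (10) and (14),
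$$(1-s)\langle p,d\rangle\le b(u,y)\le b(x,y)-b(x,u)+Ls(1-s)\|d\|^2\le-\tfrac12(1-s)\|d\|^2.$$
Lemma 4.2 then gives
$$\sum_{j\le k}t_jb(x^j,u)\le\langle p,u-x\rangle\sum_{j\le k}t_j\le-\frac{\|d\|^2}{4L}\sum_{j\le k}t_j.$$
As $k$ varies, the points $u$ stay in a bounded set. Summing (16) therefore bounds the left side from below by a constant independent of $k$. Together with (9), this proves the rate. In particular, every cluster point of $\{\bar x^k\}$ lies in $S$, so $S\neq\emptyset$.

Let $u$ and $u'$ be two such cluster points. Both $\|x^k-u\|$ and $\|x^k-u'\|$ converge, so $\langle x^k,u-u'\rangle$ converges. Since $\sum t_k=\infty$, so does $\langle\bar x^k,u-u'\rangle$. Hence $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$. □

We next determine when averaging is unnecessary.

**Definition 4.1.** *A rotation disc is a set $\Omega=\{c+v:\ v\in V,\ \|v\|\le R\}\subseteq C$, where $R>0$ and $V$ is a two-dimensional subspace, for which some nonzero skew-adjoint map $K:V\to V$ satisfies $K(x-c)\in T(x)$ for all $x\in\Omega$.*

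The centre $c$ is a solution, and (15) gives
$$b(x,x')=\langle K(x-c),x'-x\rangle,\qquad\forall\,x,x'\in\Omega. \tag{17}$$
For a variational inequality with $H=I$ and $\Omega\subset\operatorname{int}C$, the definition says that $F(x)=K(x-c)$ on $\Omega$.

**Lemma 4.3.** *If there is a neutral orbit, then there is a rotation disc.*

*Proof.* Let $z$ be a neutral orbit. Integrating $\dot z=y(z)-z$ gives
$$z(s+\tau)=z(s)+t\,(w-z(s)),\qquad t=1-e^{-\tau},$$
where $w\in C$ is a weighted average of $y(z(\cdot))$ over $[s,s+\tau]$. As $\tau\downarrow0$, the point $w$ is an $\varepsilon$-solution at $z(s)$ with $\varepsilon\to0$. Dividing (6) by $t$ therefore yields $E(z(s))=0$. By (14), $-\dot z(s)\in T(z(s))$.

By (15), the map $T$ is monotone. Hence $s\mapsto\|z(s+\tau)-z(s)\|$ is nonincreasing for each $\tau$. Replacing $z$ by a limit of its translates, we may assume that all these functions are constant.

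If $\sum\lambda_i=0$, the norm of $\sum\lambda_iz(s_i+\tau)$ depends only on the pairwise distances between the points, so it is independent of $\tau$. This has two consequences. First, every affine relation between points $z(s_i)$ also holds between the velocities $\dot z(s_i)$. Thus $\dot z=-P(z)$ for an affine map $P$ on the affine hull of the orbit, with values in the subspace $W$ parallel to that hull. Second, differentiating the squared norm in $\tau$ shows that the linear part $K:W\to W$ of $P$ is skew-adjoint.

Let $Q$ be the convex hull of the orbit, and let $x=\sum\lambda_ix_i$ be a convex combination of points of the orbit. For $u\in C$, convexity and Lemma 4.2 give
$$b(u,x)\le\sum\lambda_i\langle P(x_i),x_i-u\rangle=\langle P(x),x-u\rangle+\sum\lambda_i\langle K(x_i-x),x_i-x\rangle.$$
The last sum vanishes. Hence $P(x)\in T(x)$ for all $x\in Q$.

The component of $\dot z$ in $\ker K$ is constant, and it is zero because $z$ is bounded. The velocities span $W$, so $K$ is invertible on $W$. Thus $P(x)=K(x-c)$ for some $c$, and $z(s)-c=e^{-sK}(z(0)-c)$. For every nonzero $a\in W$, the function $\langle a,z(s)-c\rangle$ is a nonzero trigonometric sum with mean zero, so it takes both signs. By separation, $c$ lies in the relative interior of $Q$.

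Finally, $W\ne\{0\}$, so $K$ has an invariant plane $V$. A small disc in $c+V$ centred at $c$ lies in $Q$ and is a rotation disc. □

**Theorem 4.2.** *Suppose that Assumption A holds and $S\ne\emptyset$. The following statements are equivalent.*

*(a) There is no rotation disc.*

*(b) For every starting point and all tolerances satisfying (13), every sequence produced by IA converges to a solution.*

*If they fail, some such sequence, computed with exact evaluations, is bounded and has no cluster point in $S$.*

*Proof.* Assume (a). The sequence is bounded by Theorem 4.1, $\sum t_k=\infty$, and $\varphi(x^k)$ converges. By Lemmas 3.5 and 4.3, its limit is zero. So $\{x^k\}$ has a cluster point $u\in S$. Since $\|x^k-u\|$ converges, $x^k\to u$.

Conversely, let $\Omega$ be a rotation disc, and let $\omega>0$ satisfy $\|Kv\|=\omega\|v\|$ on $V$. Take $x\in\Omega$ with $\|x-c\|\le R/\sqrt{1+\omega^2}$, and put $p=K(x-c)$. Then $x-p\in\Omega$. For all $u\in C$,
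$$g(x,u)\ge\langle p,u-x\rangle+\tfrac12\|u-x\|^2\ge-\tfrac12\|p\|^2,$$
and by (17) equality holds at $u=x-p$. Hence
$$d(x)=-K(x-c),\qquad\varphi(x)=\tfrac12\omega^2\|x-c\|^2. \tag{18}$$

Put $R'=R/(1+\omega^2)$. Choose $x^0\in\Omega$ with $0<\|x^0-c\|<R'$, and scale the tolerances so that $\varphi(x^0)+2\sum\delta_k\le\frac12\omega^2R'^2$. Use exact evaluations. If $x^k\in\Omega$ and $\|x^k-c\|\le R'$, then $x^{k+1}\in c+V$ and
$$\|x^{k+1}-c\|=\sqrt{1+t_k^2\omega^2}\,\|x^k-c\|.$$
So (18) holds at $x^{k+1}$, and summing (4) gives $\|x^{k+1}-c\|\le R'$. By induction, the sequence stays in $\Omega$ and $\varphi(x^k)\ge\varphi(x^0)>0$ for all $k$. □

A monotone map $F$ is *paramonotone* if $(F(x)-F(x'))^T(x-x')=0$ implies $F(x)=F(x')$. Strictly monotone maps and gradients of convex functions are paramonotone.

**Corollary 4.1.** *Consider a solvable mixed variational inequality with a Lipschitz paramonotone map $F$ on a closed convex set. If $h=\frac12\|y-x\|^2$ and (13) holds, then IA converges to a solution for every $\alpha>0$.*

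*Proof.* On a rotation disc, (17) gives $b(x,x')+b(x',x)=0$, so $F$ is constant there. Then $b(c,x)+b(x,x')+b(x',c)=0$. By (17), this sum equals $\langle K(x-c),x'-x\rangle$, which forces $K=0$. Thus no rotation disc exists. □

Theorem 4.2 also covers problems that are not paramonotone. For a solvable monotone linear system $Ax+q=0$ with $H=I$, condition (a) says exactly that $A$ has no nonzero purely imaginary eigenvalue.

### 4.1 On the rate for affine problems

Let $C$ be a polyhedron and $b(x,y)=(Ax+q)^T(y-x)$, with $A$ positive semidefinite and $S\neq\emptyset$. Then $d$ extends to a Lipschitz piecewise affine map on $\mathbb R^n$ whose zero set is $S$ [10]. By Robinson's theorem on polyhedral multifunctions [15], there is $\kappa$ such that
$$\operatorname{dist}(x,S)\le\kappa\|d(x)\|\qquad\text{whenever }\|d(x)\|\text{ is small enough}. \tag{19}$$
The next lemma shows that every limit of magnifications of $d$ near $S$ already occurs at a positive scale.

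**Lemma 4.4.** *Let $c_m\in S$, $\rho_m\in(0,1]$ and $R>0$. There are $c\in S$, $\rho>0$ and a subsequence along which*
$$d(c_m+\rho_mv)/\rho_m\to d(c+\rho v)/\rho\qquad\text{uniformly for }\|v\|\le R.$$
*Moreover, $c+\rho v\in C$ whenever $v_m\to v$, $\|v_m\|\le R$ and $c_m+\rho_mv_m\in C$ along this subsequence.*

*Proof.* Choose finitely many affine functions $a_i$ with unit gradients, such that $C$ is defined by some of the inequalities $a_i\ge0$ and $d$ is affine on each open cell cut out by the hyperplanes $a_i=0$. Passing to a subsequence, we may assume that all $c_m$ lie in one polyhedron $S'\subseteq S$ and that $a_i(c_m)/\rho_m\to\xi_i\in[-\infty,\infty]$ for each $i$.

The pairs $(c/\rho,1/\rho)$ with $c\in S'$ and $0<\rho\le1$ form a polyhedron, on which each $a_i(c)/\rho$ is a linear function. Add the constraints $\pm a_i(c)/\rho\ge R+1$ for the indices with $\xi_i=\pm\infty$. Linear images of polyhedra are closed. Hence some pair satisfies these constraints and also $a_i(c)/\rho=\xi_i$ for every finite $\xi_i$.

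For almost every $v$ in the ball, $c_m+\rho_mv$ eventually lies in the same open cell as $c+\rho v$. So the Jacobians of the rescaled maps converge almost everywhere. These maps are uniformly Lipschitz and vanish at zero, so they converge uniformly. The last assertion follows by passing to the limit in the inequalities defining $C$; those with $\xi_i=+\infty$ hold on the whole ball. □

**Theorem 4.3.** *Consider a solvable affine problem on a polyhedron, as above, with no rotation disc. Suppose that (13) holds, $\{\delta_k\}$ is nonincreasing and $\delta_{k+1}/\delta_k\to1$. Then*
$$\varphi(x^k)=O(\delta_k),\qquad\operatorname{dist}(x^k,S)=O(\sqrt{\delta_k}).$$
*In particular, $\delta_k=(k+1)^{-2}$ gives $\varphi(x^k)=O(k^{-2})$.*

*Proof.* By Theorem 4.2, $\varphi(x^k)\to0$. Put $q_k=\sqrt{\varphi(x^k)/\delta_k}$. For a large integer $m$, call a pair $i<j$ a *window* if $i\ge m$, $q_i\ge m^2$ and $\sum_{k=i}^{j-1}t_k\le m+1$. Sums over a window run from $i$ to $j-1$.

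Consider a window and put $\rho=\sqrt{\varphi(x^i)}$. As long as $\varphi(x^k)\le4\rho^2$, (9) gives $\sqrt{\delta_k}\le3\rho t_k/c_0$. Also $\sqrt{\delta_k}\le\rho/m^2$. For large $m$, induction with (4) therefore yields, throughout the window,
$$\sum\sqrt{\delta_k}\le\frac{3(m+1)\rho}{c_0},\qquad\sum\delta_k=O(\rho^2/m),\qquad\varphi(x^k)\le(1+O(1/m))\rho^2\le4\rho^2. \tag{20}$$

We claim that, for all sufficiently large $m$, each $i\ge m$ with $q_i\ge m^2$ begins a window such that
$$\sqrt{\varphi(x^j)}\le(1-1/m)\sqrt{\varphi(x^i)}. \tag{21}$$
Suppose not. Then, for infinitely many $m$, there is a window with $\sum t_k\ge m$ on which $\varphi(x^k)=(1+O(1/m))\rho_m^2$, where $\rho_m^2=\varphi(x^i)\to0$. By (4), (8) and (20),
$$\sum\|x^{k+1}-x^k\|^2+\sum t_kE(x^k)=O(\rho_m^2/m),\qquad\sum t_k\sqrt{\varepsilon_k}=O(\rho_m/m). \tag{22}$$
Let $c_m$ be a solution nearest to $x^i$. By (19), (16) and (22), all iterates of the window lie within $R\rho_m$ of $c_m$, with $R$ independent of $m$.

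Apply Lemma 4.4, and consider the rescaled polygons $v_m(s)=(x(s)-c_m)/\rho_m$, with time starting at $x^i$. By (2), (22) and the Lipschitz continuity of $d$,
$$\dot v_m-d(c_m+\rho_mv_m)/\rho_m\to0\qquad\text{uniformly}.$$
So a subsequence converges locally uniformly to a curve $v$ for which $z=c+\rho v$ is a bounded solution of $\dot z=d(z)$ in $C$ on $[0,\infty)$. Here $c$ and $\rho$ are given by the lemma. The identity $\frac12\|d(x^k)\|^2=\varphi(x^k)-E(x^k)$ and (22) give $\frac12\|\dot v\|^2=1$. Thus $\varphi(z(s))\ge\frac12\|\dot z(s)\|^2=\rho^2$. By (3), $\varphi(z(s))$ is nonincreasing, so it has a positive limit and a neutral orbit exists. This contradicts Lemma 4.3 and proves the claim.

Fix such an $m$. By (20) and (21), over each window given by the claim, $\sqrt\varphi$ decreases by at least a fixed multiple of $\sum\sqrt{\delta_k}$. The full series diverges, so $q_i<m^2$ for infinitely many $i$.

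For large $i$ there are two cases to consider. If $q_i<m^2$, then (4) gives $q_{i+1}\le2m^2$. If $m^2\le q_i\le2m^2$, take the window of the claim. From $\delta_{k+1}/\delta_k\to1$ and (20),
$$\sqrt{\delta_i}-\sqrt{\delta_j}=o\Big(\sum\sqrt{\delta_k}\Big)=o(\sqrt{\delta_i}).$$
Hence $q_j\le q_i$ by (21), and $q_k\le3q_i$ inside the window by (20).

Start from a large index with $q_i<m^2$ and apply these two cases repeatedly. This gives $q_k\le6m^2$ for all later $k$. The estimate for the distance follows from (2) and (19). □

The order $\delta_k$ cannot be improved even under strong monotonicity. Take $C=\mathbb R$, $F(x)=3x$, $H=1$, $\gamma=1/2$, $x^0\ne0$ and exact evaluations. No iterate is zero. If $\varphi(x^k)=o(\delta_k)$, all unit steps would eventually be accepted, and each of them doubles $|x^k|$.

## 5 Counterexamples

In all the examples, $C$ is the whole space, the norm is Euclidean, $\alpha=1$ and $h=\frac12\|y-x\|^2$. We write $J(x_1,x_2)=(-x_2,x_1)$.

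**Example 5.1** (the condition $\sum\sqrt{\delta_k}=\infty$ is needed). Let $\psi:\mathbb R\to\mathbb R$ be smooth with bounded second derivative, with $\psi=0$ on $[0,\infty)$ and $\psi''>0$ on $(-\infty,0)$. Consider the variational inequality with
$$F(x)=Jx+(\psi'(x_1),0).$$
This map is smooth, monotone and Lipschitz, and its only zero is the origin. There is no rotation disc, because $\langle F(x),x\rangle>0$ for $x_1<0$. Hence IA converges under (13).

Suppose instead that $\sum\sqrt{\delta_k}<\infty$, as for geometric tolerances. Use exact evaluations and start at $x^0=(R,0)$ with $R>4\sum\sqrt{\delta_k}$. In the half-plane $x_1\ge0$ we have $d(x)=-Jx$ and $\varphi(x)=\frac12\|x\|^2$. If $\|x^k-x^0\|\le R/2$, then $x^{k+1}$ lies in this half-plane, and
$$\tfrac12\|x^{k+1}-x^k\|^2=\varphi(x^{k+1})-\varphi(x^k)\le2\delta_k.$$
By induction, all iterates stay within $R/2$ of $x^0$. They converge to a point that is not a solution.

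**Example 5.2** (the condition $\sum\sqrt{\varepsilon_k}<\infty$ is needed). Let $f=0$ and $C=\mathbb R$. The point $y^k=x^k+\sqrt{\varepsilon_k/2}$ is an $\varepsilon_k$-solution, and the unit step is accepted. If $\sum\sqrt{\varepsilon_k}=\infty$, both the iterates and their averages tend to infinity.

**Example 5.3** (boundedness cannot simply be deleted from [9, Theorem 3.1]). Write $x=(z,w)\in\mathbb R^2\times\mathbb R$, let $Q=\{(z,w):w\ge\|z\|\}$, and set
$$\psi(x)=\log(\cosh z_1+\cosh z_2+\cosh w),\qquad F(x)=(Jz,0)+\tfrac18\nabla\psi(x),$$
$$f(x,y)=\langle F(x),y-x\rangle+\tfrac12\operatorname{dist}(y-x,Q)^2.$$
The Hessian of $\psi$ is bounded and positive definite, and $\|\nabla\psi\|\le1$. Hence $f$ is strictly ∇-monotone, the origin is the only solution, and the hypotheses of Theorem 3.2 hold with $u=0$.

Let $p=(p_z,p_w)=-F(x)$ and let $P_Q$ denote the projection onto $Q$. Then $d(x)=\frac12(p+P_Qp)$, so $\|p\|^2/8\le\varphi(x)\le\|p\|^2/2$. If $\|z\|\ge1$, then $\|p_z\|\ge7/8$ and $|p_w|\le1/8$. In that case $P_Qp=\frac12(\|p_z\|+p_w)(p_z/\|p_z\|,1)$, and therefore
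$$d_z=\lambda p_z\ \text{ with }\lambda\in[\tfrac12,1],\qquad d_w=\tfrac14(\|p_z\|+3p_w)\ge\tfrac18.$$

Fix any summable tolerances, use exact evaluations and take $\|z^0\|=2$. By (4), the sequences $\{z^k\}$ and $\{d^k\}$ have bounds independent of $w^0$. As long as $\|z^k\|\ge1$, we have $w^{k+1}-w^k\ge t_k/8$ and
$$\|z^k\|-\|z^{k+1}\|\le t_k\|\nabla_z\psi(x^k)\|\le M_1t_ke^{-w^k}\le M_2\big(e^{-w^k}-e^{-w^{k+1}}\big),$$
with $M_1,M_2$ independent of $w^0$. If $w^0$ is large, induction gives $\|z^k\|\ge1$ for all $k$, so $\varphi(x^k)$ stays away from zero. By Theorem 3.1(a) the sequence cannot be bounded, and hence $w^k\to\infty$.

Thus $\alpha$ cannot be arbitrary in Theorem 3.2. Likewise, strict ∇-monotonicity together with (10) cannot replace Assumption A in Theorem 4.1.
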